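# How much can blinding hide? The optimal discount on information usage

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who explores only a blinded version of a dataset should overfit less than one who sees all of it. Russo and Zou quantify this through a contraction coefficient that discounts the analyst's information usage, and they state that a subsample of $k$ out of $n$ records has coefficient at most $k/n$. We show that a subsample may give no discount at all. We then determine how much any blinding scheme can guarantee. Suppose the blinded view must estimate the means of $m$ bounded features to accuracy $\alpha$. For large samples, the optimal distribution-free coefficient is of order $(\alpha^{-2}+m/\alpha)/n$. For fixed $\alpha$ and $n=m^a$ we find its exact limit: it is $1$ for $a<1/2$, drops discontinuously to $1-a$ for $1/2<a<1$, and is $0$ for $a\ge1$. The lower bounds hold for every scheme, and they constrain actual selection bias as well as mutual information. The high-dimensional limit is attained by Gaussian noise shaped by a fractional power of the empirical second-moment matrix.

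## I. Introduction

A common defense against overfitting is to limit what the analyst sees. She decides what to report using a degraded view of the data, and the reported value is then computed from the original. This practice is called blind analysis [2]. Unlike sample splitting, it leaves every record available for the final estimate.

Russo and Zou [1] give a general way to value such a scheme. They bound selection bias by the mutual information between the analyst's choice and the statistics she might report. If only a fraction $\eta$ of the information she takes from the blinded view can concern the original data, their bound improves by a factor $\sqrt\eta$. This fraction does not depend on how she explores. It does depend on the data distribution, which is unknown. Two examples illustrate the difficulty.

**Example 1.** *Carol studies side effects in a registry of $n$ patients. She reads $k$ randomly chosen records, picks a side effect, and reports on it using the whole registry. She has seen a fraction $k/n$ of the data. Does that limit her bias, even if the side effects are rare?*

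**Example 2.** *Dev studies $m$ genes, with $m$ much larger than $n$. A curator gives him a noisy estimate of each gene's mean expression. The estimates must be accurate enough to guide him. What noise should the curator use, and can any choice help?*

This paper finds the smallest $\eta$ that an accurate scheme can guarantee for all data distributions. Carol's scheme guarantees nothing, although adding differentially private noise repairs it. Dev's curator can guarantee essentially nothing if $n$ is well below $\sqrt m$. For $n$ between $\sqrt m$ and $m$, the best guarantee is asymptotically $1-\log n/\log m$.

Section II sets up the model and Section III reviews earlier work. Section IV states the main theorem and the lower bounds. Section V examines two standard schemes, and Section VI constructs optimal ones. Proofs are in the appendices.

## II. A Model of Blinded Exploration

The dataset $D=(X_1,\dots,X_n)$ consists of independent records from an unknown distribution $P$ on $[-1,1]^m$. Write $\theta$ for the mean of $P$ and $\bar X$ for the sample mean. Logarithms are natural.

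A *blinding scheme* $M$ is a randomized map, not depending on $P$, from $D$ to a view $\psi\in\mathbb R^m$. It is *$\alpha$-accurate* if
$$\mathbf E(\psi_i-\theta_i)^2\le\alpha^2\qquad\text{for every $i$ and every $P$.}$$
The unblinded view $\bar X$ is $\alpha$-accurate whenever $n\ge\alpha^{-2}$.

The analyst sees $\psi$ and makes a selection $T\in\{1,\dots,r\}$, so $T-\psi-D$ is a Markov chain. She reports $\phi_T$, where $\phi_1,\dots,\phi_r$ are arbitrary statistics of $D$ with means $\mu_1,\dots,\mu_r$.

**The discount.** Let $\eta(M)$ be the least $\eta$ such that
$$I(T;D)\le\eta\, I(T;\psi)$$
for all $P$, all $r$ and all such $T$. This is the worst case over $P$ of the coefficient $\eta_{\psi D}$ in [1, Section V-A]. If each $\phi_i-\mu_i$ is $\sigma$-sub-Gaussian, then [1, Propositions 1 and 4] give
$$|\mathbf E[\phi_T-\mu_T]|\le\sigma\sqrt{2\eta(M)\,I(T;\psi)}\le\sigma\sqrt{2\eta(M)\log r}.\tag{1}$$
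We study
$$\eta^*(n,m,\alpha)=\inf\{\eta(M): M\text{ is $\alpha$-accurate}\}.$$
Post-processing a view cannot increase its coefficient. Our lower bounds therefore also cover views of other kinds, such as synthetic datasets, provided an accurate estimate of $\theta$ can be computed from them.

## III. Related Work

Contraction coefficients go back to Ahlswede and Gács [3]; the mutual information form is developed in [4]. Russo and Zou state that $\eta_{\psi D}\le k/n$ for a subsample, citing Kamath and Nair [5]. The theorem of [5] concerns the opposite direction. For partial sums of i.i.d. variables and a chain $U-S_n-S_k$, it gives $I(U;S_k)\le (k/n)I(U;S_n)$. Contraction coefficients are not symmetric, and Section V shows that the reversal fails.

The closest positive result is due to Blanc [6]. An $r$-valued function of a random $k$-subsample has mutual information at most $4k(r-1)/n$ with the dataset, and these costs compose adaptively. This bound grows linearly in the number of options, whereas the one in (1) grows logarithmically. Klartag and Ordentlich [7] bound the contraction from a fixed source to its noisy version in terms of the source's log-Sobolev constant. Here the direction is reversed, the source is arbitrary, and the channel is ours to design.

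Feldman, Lyu and Talwar [8] prove the tight bound $I(\psi;D)=\Omega(m/(n\alpha^2))$ for accurate estimation of Boolean means. That concerns the total information in the view. It does not determine what fraction of a selection's information concerns the data. To our knowledge, the optimal fraction has not been studied before.

We borrow several ideas from differential privacy. One lower bound adapts the packing method of Hardt and Talwar [9], with a differential inequality replacing group privacy. Another starts from the fingerprinting method [10], [11]. Feldman and Steinke [12] calibrate noise to the empirical variance and analyze it by deleting one record, as we do for our Gaussian scheme. The fractional matrix power and the resulting sharp contraction appear to be new.

## IV. The Optimal Discount on Information Usage

**Theorem 1.** *Let $0<\alpha\le1/8$, $m\ge2$ and $n\ge\alpha^{-2}$.*

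*(a) If $\alpha$ and $a>0$ are fixed, $m\to\infty$ and $n=m^{a+o(1)}$, then*
$$\eta^*(n,m,\alpha)\longrightarrow\begin{cases}1,&a<1/2,\\ 1-a,&1/2<a<1,\\ 0,&a\ge1.\end{cases}$$

*(b) If $n\ge (m\log m)/\alpha$, then up to universal constants,*
$$\eta^*(n,m,\alpha)\asymp\frac1n\left(\frac1{\alpha^2}+\frac m\alpha\right).$$

*(c) For all $n$ and $m$, up to constants depending only on $\alpha$,*
$$\eta^*(n,m,\alpha)\asymp\min\left\{1,\ \frac{\log\left(1+(m\log m)/n\right)}{\log m}\right\}.$$

A subsample of size $k$ has accuracy $k^{-1/2}$. By part (b), the best coefficient at that accuracy is of order $(k+m\sqrt k)/n$ for large $n$. The rate $k/n$ can therefore be attained, by any scheme, only when $m=O(\sqrt k)$. Part (c) connects the two regimes. At $n=m$, for instance, it gives $\log\log m/\log m$.

**A bias guarantee limits what an event can reveal.** The lower bounds use only the following property. For every $P$ and every event $A$ determined by $\psi$, with $\mathbf P(A)>0$,
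$$\mathrm{KL}\big(\mathbf P_{D|A}\,\|\,\mathbf P_D\big)\le\eta\log\frac1{\mathbf P(A)}.\tag{2}$$

**Proposition 1.** *Either of the following implies (2).*

1. *$\eta(M)\le\eta$.*
2. *Whenever finitely many independent datasets from the same $P$ are blinded separately by $M$, every selection based on the views among $r$ $\sigma$-sub-Gaussian statistics of the datasets has bias at most $\sigma\sqrt{2\eta\log r}$.*

Contraction coefficients tensorize [4], so the first condition implies the second. The second makes no reference to mutual information. Thus no other method of proof can establish this bias guarantee with a coefficient smaller than our lower bounds allow.

**Accuracy limits the discount.**

**Proposition 2.** *Suppose $M$ is $\alpha$-accurate, $\alpha\le1/8$, and (2) holds with $\eta\in(0,1)$. Then*
$$\eta n\ \ge\ \frac1{5000}\left(\frac1{\alpha^2}+\frac{m^{1-\eta}}{\alpha}\right)\tag{3}$$
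*and*
$$(1-\eta)\,m\ \le\ 6144\,n^2\log(2n).\tag{4}$$

For (3), we mix a rare type of record into the population. An accurate scheme must respond once its frequency is of order $\alpha$. There are $2^m$ types, so some response has probability $e^{-\Omega(m)}$ when the type is absent. Property (2) limits how fast that probability can grow. For (4), we use the fact that when $n$ is well below $\sqrt m$, an accurate view can expose a single record. If that record is very rare, almost all the surprise in the view is surprise about the data.

## V. When Does Blinding Fail? Two Standard Schemes

### A. Removing records

Let the records be uniform on the standard basis vectors $e_1,\dots,e_m$, so each patient has one of $m$ side effects. Let $\phi_i$ indicate whether side effect $i$ occurs in the registry. Carol reads one random record and selects its side effect.

Then $I(T;\psi)=\log m$ and $\phi_T=1$, while each $\mu_i$ equals $q=1-(1-1/m)^n$. By Fact 3 in Appendix A, the statistics are sub-Gaussian with $\sigma^2\sim1/(2\log m)$ as $m\to\infty$ with $n$ fixed. Hence
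$$\mathbf E[\phi_T-\mu_T]=1-q=(1-o(1))\,\sigma\sqrt{2I(T;\psi)}.$$
The undiscounted bound is attained, even though $k=1$ and every statistic is symmetric in the records.

The nonlinearity of $\phi_i$ matters here. For sample averages of sub-Gaussian terms, the bias is exactly $k/n$ times the bias on the subsample, and the bias bound suggested in [1] remains correct.

### B. Adding independent noise

Suppose $\psi=\bar X+W$ is $\alpha$-accurate, with $W$ independent of $D$. Averaging over signs gives a $v\in\{-1,1\}^m$ with $\operatorname{Var}\langle v,W\rangle\le m\alpha^2$. Let the records be uniform on $\{v,-v\}$, so that $\operatorname{Var}\langle v,\bar X\rangle=m^2/n$. A contraction coefficient is at least the squared maximal correlation [3], [4]. Comparing $\langle v,\psi\rangle$ with $\langle v,\bar X\rangle$ gives
$$\eta(M)\ge\frac{m}{m+n\alpha^2}.$$
Whatever its distribution, independent noise gives asymptotically no discount when $m\gg n$.

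## VI. Attaining the Optimal Discount via Randomization

### A. A private view of a subsample

A map $M_0$ is *$\varepsilon$-differentially private* if replacing one input record changes the probability of every output event by a factor of at most $e^\varepsilon$.

**Proposition 3.** *Let $M_0$ be $\varepsilon$-differentially private on $k$ records, with arbitrary record and output spaces. Let $M$ apply $M_0$ to $k$ records drawn from $D$ uniformly without replacement. Then*
$$\eta(M)\le\frac{e^\varepsilon k+1}{n+1+(e^\varepsilon-1)k}.$$

A constant privacy parameter therefore restores the rate $k/n$, however many options the analyst has.

### B. Noise that grows as a power of the data

When $n\ll m$, accurate estimation with constant $\varepsilon$ is impossible [9], and a different scheme is needed. Put
$$x_j=X_j/\sqrt m,\qquad \bar x=\frac1n\sum_jx_j,\qquad S=\sum_jx_jx_j^\top.$$
For $\gamma\in(0,1)$ and $b\ge16$, release $\psi=\sqrt m\,Y$, where
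$$Y\sim\mathcal N(\bar x,V),\qquad V=\frac b{n^2}S+\omega^2(bI+S)^\gamma,\qquad \omega^2=\frac{b^2}{\gamma n^{1+\gamma}}.\tag{5}$$

**Proposition 4.** *The scheme (5) satisfies*
$$\eta(M)\le\frac\kappa{1+\kappa},\qquad\text{where }\kappa=\left(1+\frac8{\sqrt b}\right)\gamma,$$
*and*
$$\mathbf E(\psi_i-\theta_i)^2\le\frac{1+b}n+\frac{b^2m}{\gamma n}\left(\frac bn+\frac1m\right)^\gamma.\tag{6}$$

An informal calculation explains the exponent. With $j$ copies of a rare record, the noise variance in its direction grows like $j^\gamma$. An extreme view in that direction then costs $f\propto j^{-\gamma}$ nats of surprise in the noise. It costs a further $jL$ in the data if the record has probability $e^{-L}$. At the most likely $j$ we have $jL=\gamma f$, so the data account for a fraction $\gamma/(1+\gamma)$ of the total. The error (6) is small once $n^{1+\gamma}\gg m$, which matches the exponent $1-\eta$ in (3).

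## VII. Discussion

Theorem 1 shows how far the strong data processing bound of [1] can be taken without knowledge of the data distribution. Withholding most of the records guarantees no discount. Suitably shaped noise guarantees one even when features outnumber records, until their number reaches roughly $n^2$.

The lower bounds are worst-case statements. They rely on rare records, and the conversion to bias in Proposition 1 uses many independent studies. A particular distribution or a restricted family of statistics may allow much better guarantees.

Two cases remain open. We have not determined the behavior inside the jump at $n=m^{1/2+o(1)}$. Our bounds also need not match when $\alpha\to0$ and $n<(m\log m)/\alpha$.

## Appendix A. Overview of the Appendix

Appendix B proves the lower bounds. Appendices C and D analyze the two schemes, and Appendix E deduces Theorem 1.

Write $\operatorname{Ent}H=\mathbf E[H\log H]-\mathbf EH\log\mathbf EH$ and $\Phi(u)=u-1-\log u$. We use four published results.

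**Fact 1** ([13, Theorem 6.6]). *Let $H>0$ be a function of independent variables $X_1,\dots,X_n$, and let $H_j>0$ be a function of all but $X_j$. Then $\operatorname{Ent}H\le\sum_j\mathbf E[H\,\Phi(H_j/H)]$.*

**Fact 2** ([14]). *For every law $\nu$ on $\mathbb R^m$ there is a coupling of $G\sim\mathcal N(0,I)$ and $G'\sim\nu$ with $\mathbf E\|G'-G\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$.*

**Fact 3** ([15]). *A centered Bernoulli$(q)$ variable, $0<q<1/2$, is sub-Gaussian with $\sigma^2=(1-2q)/\big(2\log((1-q)/q)\big)$.*

**Fact 4** ([16]). *Applying an $\varepsilon$-differentially private map to $k$ of $s$ records, drawn uniformly without replacement, is $\varepsilon'$-differentially private with $e^{\varepsilon'}=1+(k/s)(e^\varepsilon-1)$.*

For the upper bounds, set $g_t(\psi)=\mathbf P(T=t\mid\psi)$. Then $I(T;\psi)=\sum_t\operatorname{Ent}g_t(\psi)$ and $I(T;D)=\sum_t\operatorname{Ent}\mathbf E[g_t(\psi)\mid D]$. To show $\eta(M)\le\eta$, it therefore suffices to prove
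$$\operatorname{Ent}\mathbf E[g(\psi)\mid D]\le\eta\operatorname{Ent}g(\psi)\tag{7}$$
for every $P$ and every measurable $g$ with $0\le g\le1$ and $\mathbf Eg(\psi)>0$.

## Appendix B. Proofs of the Lower Bounds

### A. From bias to events: Proof of Proposition 1

Let $p=\mathbf P(A)$ and $\Delta=\mathrm{KL}(\mathbf P_{D|A}\|\mathbf P_D)\le\log(1/p)$. We may assume $\Delta>0$.

Assume the first condition. Let $U=\mathbf 1_A\,\xi$, where $\xi$ is an independent Bernoulli$(\delta)$ variable. Keeping only the term $U=1$ gives $I(U;D)\ge\delta p\Delta$. With $h$ the binary entropy,
$$I(U;\psi)=h(\delta p)-p\,h(\delta)=\delta p\log(1/p)+O(\delta^2).$$
Letting $\delta\to0$ proves (2).

Now assume the second condition. We use a typical-set argument of the kind used in testing against independence [17]. Apply the law of large numbers to the log-likelihood ratio. This gives sets $\mathcal S_L$ of $L$-tuples of datasets with
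$$\mathbf P_{D|A}^{\otimes L}(\mathcal S_L)\to1,\qquad q_L:=\mathbf P_D^{\otimes L}(\mathcal S_L)\le e^{-L(\Delta-o(1))}.$$
Take $r=\lceil Lp^{-L}\rceil$ independent groups of $L$ datasets, and let $\phi_i$ indicate that group $i$ lies in $\mathcal S_L$. Let $T$ be the first group in which $A$ occurs for all $L$ views, with $T=1$ if there is none.

Such a group exists with probability at least $1-e^{-L}$. Given that it does, its datasets have law $\mathbf P_{D|A}^{\otimes L}$. So the bias tends to $1$. By Fact 3 we may take $\sigma^2\le(1+o(1))/(2L\Delta)$. The assumed bound now gives $1-o(1)\le\eta\log r/(L\Delta)$. Since $(\log r)/L\to\log(1/p)$, (2) follows. ∎

### B. Contaminating the population

Fix record distributions $P_0$ and $P_1$. Let $\mathbf P_t$ denote probability when each record is drawn from $P_1$ with probability $t$ and from $P_0$ otherwise. Let $N$ count the draws from $P_1$. Since $N-D-\psi$ is a Markov chain, (2) implies
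$$\mathrm{KL}\big(\mathbf P_t(N\in\cdot\mid A)\,\|\,\mathbf P_t(N\in\cdot)\big)\le\eta\log\frac1{\mathbf P_t(A)}.\tag{8}$$

Fix $t_0\in(0,1)$ with $\mathbf P_{t_0}(A)>0$. For $x\ge0$ define $t=t(x)$, $F$ and $J$ by
$$\frac t{1-t}=e^{-x}\frac{t_0}{1-t_0},\qquad F(x)=\log\frac1{\mathbf P_t(A)},\qquad J(x)=\mathbf E_t[N\mid A].$$
The probabilities $\mathbf P_t(A\mid N=j)$ do not depend on $t$. Differentiating the binomial weights therefore gives
$$F'=J-nt.$$
The variational formula for relative entropy, together with (8) and $\log\mathbf E_te^{sN}\le nt(e^s-1)$, gives
$$sJ\le\eta F+nt(e^s-1)\qquad(s>0).\tag{9}$$
Since $e^s-1-s\le s^2$ on $[0,1]$,
$$F'\le\frac{\eta F}s+nts\qquad(0<s\le1).\tag{10}$$

**Lemma 1.** *With $\lambda=nt_0/(1-t_0)$,*
$$\left(\log\frac1{\mathbf P_0(A)}\right)^{1-\eta}\le20\left(1+\log\frac1{\mathbf P_{t_0}(A)}+\eta\lambda\right).$$

*Proof.* Note that $nt\le\lambda e^{-x}$. Set $x_0=2\log(1/\eta)$ and $\Lambda=10(1+F(0)+\eta\lambda)$.

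For $x\le x_0$, take $s=\eta e^{x/2}$ in (10). This gives $F'\le e^{-x/2}(F+\eta\lambda)$. Integrating, $F(x_0)+\eta\lambda\le e^2(F(0)+\eta\lambda)$, and hence
$$F(x_0)+e\eta\lambda\le\Lambda.$$

For $x\ge x_0$, take $s=1+x-x_0$ in (9). Now $nte^s\le e\eta^2\lambda$, so
$$F'\le J\le\frac\eta s(F+e\eta\lambda).$$
Integrating gives $F+e\eta\lambda\le s^\eta\Lambda$.

At the point where $s=s_*:=\Lambda^{1/(1-\eta)}$, we obtain $F\le s_*$ and $J\le\eta$. By Markov's inequality, $\mathbf P_t(N=0\mid A)\ge1-\eta$ there. Thus
$$\mathbf P_0(A)\ge\mathbf P_t(A,\,N=0)\ge(1-\eta)e^{-s_*}.$$
Since $\Lambda\ge10$, we have $\log\frac1{1-\eta}\le s_*$. So $\log(1/\mathbf P_0(A))\le2s_*$, which proves the claim. ∎

### C. Proof of (3)

First let $P_0$ and $P_1$ be the point masses at $-(1,\dots,1)$ and $(1,\dots,1)$. Take $t_0=1/2+\alpha$ and $A=\{\psi_1>0\}$. By Chebyshev's inequality, $\mathbf P_{1/2+\alpha}(A)\ge3/4$ and $\mathbf P_{1/2-\alpha}(A)\le1/4$. The value $t=1/2-\alpha$ corresponds to $x=2\log\frac{1+2\alpha}{1-2\alpha}\le9\alpha$.

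With $s=\sqrt{\eta/n}$, (10) gives $F'\le\sqrt{\eta n}\,(F+1)$. Therefore
$$9\alpha\sqrt{\eta n}\ge\log\frac{1+\log4}{1+\log(4/3)}>0.6,\qquad\text{so}\qquad \eta n\ge\frac1{225\alpha^2}.\tag{11}$$

Next let $P_0$ be the point mass at $0$, and for $v\in\{-1,1\}^m$ let
$$A_v=\{\|\psi-4\alpha v\|^2\le2\alpha^2m\}.$$
On $A_v$, at most $m/8$ coordinates satisfy $\psi_iv_i\le0$. For fixed $\psi$ and uniform $v$, Hoeffding's inequality bounds the probability of this by $e^{-2m(3/8)^2}\le e^{-m/4}$. Hence some $v$ has $\mathbf P_0(A_v)\le e^{-m/4}$.

Let $P_1$ be the point mass at this $v$, and take $t_0=4\alpha$. Accuracy and Markov's inequality give $\mathbf P_{t_0}(A_v)\ge1/2$. Also $\lambda\le8n\alpha$. Lemma 1 yields
$$m^{1-\eta}\le136+640\,\eta n\alpha\le4465\,\eta n\alpha,$$
where the last step uses $\eta n\alpha\ge8/225$, from (11). Dividing by $\alpha$ and adding $\alpha^{-2}\le225\eta n$ proves (3). ∎

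### D. Proof of (4)

Clip $\psi$ to $[-1,1]^m$. This preserves both accuracy and (2).

*A record that the view exposes.* This step is the standard fingerprinting calculation [11]. Let $P^\theta$ be the product law on $\{-1,1\}^m$ with mean $\theta$. Differentiating the likelihood gives
$$\mathbf E_\theta\Big[\psi_i\sum_j(X_{ji}-\theta_i)\Big]=(1-\theta_i^2)\,\partial_{\theta_i}\mathbf E_\theta\psi_i.$$
Average over $\theta$ uniform on $(-1,1)^m$ and integrate by parts. The result is
$$2\mathbf E[\theta_i\psi_i]\ge\mathbf E\theta_i^2-\mathbf E(\psi_i-\theta_i)^2\ge\tfrac13-\alpha^2\ge\tfrac14.$$
So there are $\theta$ and $j$ with $\mathbf E_\theta\langle\psi,X_j-\theta\rangle\ge m/(4n)$. Fix them, and define under $P^\theta$
$$A_v=\Big\{\langle\psi,v-\theta\rangle\ge\frac m{8n}\Big\},\qquad p_0(v)=\mathbf P(A_v),\qquad p_1(v)=\mathbf P(A_v\mid X_j=v).$$

Let $v\sim P^\theta$ and $L=m/(128n^2)$. The inner product is at most $2m$, so $\mathbf Ep_1(v)\ge1/(16n)$. Hence $p_1(v)\ge1/(32n)$ with probability at least $1/(32n)$. Hoeffding's inequality, applied to $v$ for fixed $\psi$, gives $\mathbf Ep_0(v)\le e^{-L}$. By Markov's inequality, some $v$ satisfies both
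$$p_1(v)\ge\frac1{32n}\qquad\text{and}\qquad p_0(v)\le64ne^{-L}.$$

*Adjusting its frequency.* Inequality (4) says that $(1-\eta)L\le48\log(2n)$, so we may assume $L\ge48\log(2n)$. Take $P_0=P^\theta$, let $P_1$ be the point mass at $v$, and set $A=A_v$ and $t=e^{-L/2}/n$. Then $\mathbf P_t(N\ge1)\le e^{-L/2}$. Considering the case in which only record $j$ comes from $P_1$,
$$\mathbf P_t(A)\ge t(1-t)^{n-1}p_1(v)\ge\frac{e^{-L/2}}{64n^2}.$$
Consequently
$$\mathbf P_t(N=0\mid A)\le\frac{p_0(v)}{\mathbf P_t(A)}\le2^{12}n^3e^{-L/2}\le e^{-L/4}.$$
Apply data processing to the indicator of $N\ge1$. The left side of (8) is at least
$$(1-e^{-L/4})\frac L2-\log2\ge\frac L2-2.$$
The right side is at most $\eta L/2+6\log(2n)$. Thus $(1-\eta)L\le4+12\log(2n)\le48\log(2n)$. ∎

## Appendix C. Private Subsamples: Proof of Proposition 3

Fix $P$ and $g$ as in (7). For $s\ge k$, let $H_s(X_1,\dots,X_s)$ be the conditional expectation of $g(\psi)$ when the scheme is run on these $s$ records. It is symmetric, and it is everywhere positive by privacy. Let $\mathcal E_s=\operatorname{Ent}H_s$. The law of $\psi$ does not depend on $s$, so Jensen's inequality gives $\mathcal E_k\le\operatorname{Ent}g(\psi)$.

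Consider $s+1$ records. Write $H=H_{s+1}$, and let $H^{(j)}$ be $H_s$ evaluated without record $j$. Then $H$ is the average of the $H^{(j)}$.

Put $c=k(e^\varepsilon-1)$. Any two of these reduced datasets differ, up to order, in one record. Fact 4 gives $H^{(i)}\le(1+c/s)H^{(j)}$ for $i\ne j$, and therefore
$$\frac{H^{(j)}}H\ge u_0:=\frac{s+1}{s+1+c}.$$

For $u\ge u_0$ we have $u_0\Phi(u)\le u\log u-u+1$. Indeed, both sides and their first derivatives vanish at $1$, and their second derivatives satisfy $u_0/u^2\le1/u$. By Fact 1,
$$\mathcal E_{s+1}\le\frac1{u_0}\sum_j\mathbf E\Big[H^{(j)}\log\frac{H^{(j)}}H\Big]=(s+1+c)(\mathcal E_s-\mathcal E_{s+1}),$$
where we used $\sum_jH^{(j)}=(s+1)H$. So $(s+1+c)\mathcal E_s$ is nonincreasing in $s$, and
$$\mathcal E_n\le\frac{k+1+c}{n+1+c}\operatorname{Ent}g(\psi).$$
This is (7) with the stated coefficient. ∎

## Appendix D. Fractional-Power Noise: Proof of Proposition 4

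### A. The effect of deleting a record

Let $V_j$ be the matrix in (5) with $S$ replaced by $S-x_jx_j^\top$, keeping $n$ and $\omega$ unchanged. Define
$$B_j=V^{-1/2}(V-V_j)V^{-1/2},\qquad\delta_j=V^{-1/2}x_j/n.$$

**Lemma 2.** *For every dataset,*
$$b\,\delta_j\delta_j^\top\preceq B_j,\qquad\operatorname{tr}B_j\le\frac2b,\qquad\sum_jB_j\preceq\Big(1+\frac2b\Big)\gamma I.$$

*Proof.* Put $Q=bI+S$ and $\Gamma_j=Q^\gamma-(Q-x_jx_j^\top)^\gamma$, so that
$$V-V_j=\frac b{n^2}x_jx_j^\top+\omega^2\Gamma_j.$$
Since $\|x_j\|\le1$, we have $S\preceq nI$. Hence
$$\frac b{n^2}S\preceq\frac b{n^{1+\gamma}}Q^\gamma=\frac\gamma b\,\omega^2Q^\gamma\preceq\frac\gamma bV.\tag{12}$$

For $z>0$ and $c_\gamma=\sin(\pi\gamma)/\pi$,
$$z^\gamma=c_\gamma\int_0^\infty u^\gamma\Big(\frac1u-\frac1{u+z}\Big)du,\qquad\gamma z^{\gamma-1}=c_\gamma\int_0^\infty\frac{u^\gamma\,du}{(u+z)^2}.$$
Let $R_u=(uI+Q)^{-1}$. The first identity and the Sherman–Morrison formula give
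$$\Gamma_j=c_\gamma\int_0^\infty u^\gamma\,\frac{R_ux_jx_j^\top R_u}{1-x_j^\top R_ux_j}\,du.$$
Since $Q\succeq bI+x_jx_j^\top$, we have $x_j^\top R_ux_j\le x_j^\top Q^{-1}x_j\le1/(b+1)$. In particular $\Gamma_j\succeq0$, which proves the first claim.

The matrices $S$, $Q$ and $R_u$ commute, so the second identity gives
$$\sum_j\Gamma_j\preceq\Big(1+\frac1b\Big)\gamma\,SQ^{\gamma-1}\preceq\Big(1+\frac1b\Big)\gamma\,Q^\gamma,$$
$$\operatorname{tr}(Q^{-\gamma}\Gamma_j)\le\Big(1+\frac1b\Big)\gamma\,x_j^\top Q^{-1}x_j\le\frac\gamma b.$$
The first of these bounds, with (12) and $\omega^2Q^\gamma\preceq V$, proves the third claim. Finally, (12) implies $b\|\delta_j\|^2\le\gamma/b$. Therefore
$$\operatorname{tr}B_j\le b\|\delta_j\|^2+\operatorname{tr}(Q^{-\gamma}\Gamma_j)\le2/b.\qquad∎$$

### B. A scalar inequality

The constant in the next lemma tends to $1/2$ as $\rho\to1$. This is what makes Theorem 1(a) exact.

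**Lemma 3.** *Let $1\le\rho\le9/8$, and let $\ell,\ell'$ be real random variables with $\mathbf E[\rho e^{-\ell^2/2}]=1$. Put $R=\mathbf E[\rho e^{-\ell'^2/2}]$ and $\tau^2=\mathbf E(\ell'-\ell)^2$. Then*
$$\Phi(R)\le C_\rho\tau^2,\qquad C_\rho=\frac\rho2+\sqrt{2\rho(\rho-1)}.$$

*Proof.* The function $\rho e^{-z^2/2}$ is $(\rho/\sqrt e)$-Lipschitz. If $R\ge1$, then
$$\Phi(R)\le\tfrac12(R-1)^2\le\frac{\rho^2\tau^2}{2e}\le C_\rho\tau^2.$$

Suppose $R<1$. Let $y=-\log R$ and $Z=\rho e^{-\ell^2/2}$. Since $ue^{-u}\le1-e^{-u}$ for $u\ge0$,
$$\mathbf E[Z^2\ell^2]\le2\rho^2\,\mathbf E[1-e^{-\ell^2/2}]=2\rho(\rho-1).$$
Apply Jensen's inequality under the probability measure with density $Z$, and then Cauchy–Schwarz:
$$y\le\tfrac12\mathbf E[Z(\ell'^2-\ell^2)]=\tfrac12\mathbf E[Z(\ell'-\ell)^2]+\mathbf E[Z\ell(\ell'-\ell)]\le\frac\rho2\tau^2+\sqrt{2\rho(\rho-1)}\,\tau.$$
Now $\Phi(R)=e^{-y}-1+y\le\min\{y,y^2/2\}$. If $\tau\ge1$, then $y\le C_\rho\tau^2$. If $\tau<1$, then $y^2/2\le C_\rho^2\tau^2/2\le C_\rho\tau^2$, because $C_\rho\le2$. ∎

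### C. The contraction coefficient

Regard $g$ in (7) as a function of $Y$, and set
$$H=\int g\,d\mathcal N(\bar x,V),\qquad H_j=\int g\,d\mathcal N(\bar x-x_j/n,\,V_j).$$
Both are positive, and $H_j$ does not depend on record $j$.

Fix the dataset and change coordinates to $y=V^{-1/2}(Y-\bar x)$. The two Gaussian laws become $\mathcal N(0,I)$ and $\mathcal N(-\delta_j,I-B_j)$. By Lemma 2, we can write $\delta_j=B_j^{1/2}w_j$ with $\|w_j\|^2\le1/b$. Put $K_j=(I-B_j)^{-1}$. Since $K_j-I=B_jK_j$,
$$(y+\delta_j)^\top K_j(y+\delta_j)-\|y\|^2=\ell_j(y)^2-\|w_j\|^2,\qquad\ell_j(y):=\big\|K_j^{1/2}(B_j^{1/2}y+w_j)\big\|.$$
The density of the second law with respect to the first is therefore $\rho_je^{-\ell_j(y)^2/2}$, where
$$1\le\rho_j=\frac{e^{\|w_j\|^2/2}}{\sqrt{\det(I-B_j)}}\le\frac{e^{1/(2b)}}{\sqrt{1-2/b}}\le1+\frac2b=:\rho.$$
Here we used $\det(I-B_j)\ge1-\operatorname{tr}B_j$ and $b\ge16$. Lemma 2 also gives $\|K_j\|\le b/(b-2)$, and so
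$$\sum_j\big(\ell_j(y')-\ell_j(y)\big)^2\le\frac b{b-2}\sum_j(y'-y)^\top B_j(y'-y)\le\frac{b+2}{b-2}\,\gamma\,\|y'-y\|^2.\tag{13}$$

Let $\nu$ have density $g/H$ with respect to $\mathcal N(0,I)$ in these coordinates, and take the coupling $(G,G')$ of Fact 2. Then
$$\mathbf E\big[\rho_je^{-\ell_j(G)^2/2}\big]=1,\qquad\mathbf E\big[\rho_je^{-\ell_j(G')^2/2}\big]=\frac{H_j}H.$$
Lemma 3, (13) and Fact 2 give
$$\sum_j\Phi(H_j/H)\le2C_\rho\,\frac{b+2}{b-2}\,\gamma\,\mathrm{KL}(\nu\|\mathcal N(0,I))\le\kappa\,\mathrm{KL}(\nu\|\mathcal N(0,I)).$$
The last step uses $2C_\rho\le1+4.75/\sqrt b$ and $\frac{b+2}{b-2}\le1+1.15/\sqrt b$, whose product is at most $1+8/\sqrt b$ for $b\ge16$.

Finally, $H\cdot\mathrm{KL}(\nu\|\mathcal N(0,I))=\mathbf E[g\log g\mid D]-H\log H$. Multiplying the previous display by $H$, averaging over $D$ and using Fact 1, we get
$$\operatorname{Ent}H\le\kappa\,(\operatorname{Ent}g-\operatorname{Ent}H).$$
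This is (7) with $\eta=\kappa/(1+\kappa)$.

### D. Accuracy

We have $\mathbf E(\psi_i-\theta_i)^2\le1/n+m\,\mathbf EV_{ii}$ and $S_{ii}\le n/m$. Jensen's inequality in the spectral decomposition of $Q$ gives $(Q^\gamma)_{ii}\le(Q_{ii})^\gamma\le(b+n/m)^\gamma$. Substituting into (5) proves (6). ∎

## Appendix E. Proof of Theorem 1

For the lower bounds, let $M$ be $\alpha$-accurate and write $\eta=\eta(M)$. The case $\eta=1$ is immediate, and (3) excludes $\eta=0$. So Proposition 2 applies.

**Part (a).** If $a<1/2$, then (4) forces $\eta\to1$. In general, (3) gives
$$\eta\ge1-\frac{\log(5000\,n\alpha)}{\log m}=1-a-o(1).$$
If $a>1/2$, fix $b\ge16$ and $\gamma$ with $\max\{0,(1-a)/a\}<\gamma<1$. The right side of (6) tends to zero, so (5) is eventually $\alpha$-accurate. Hence $\limsup\eta^*\le\kappa/(1+\kappa)$. Let $b\to\infty$ and let $\gamma$ decrease to its lower limit. The bound becomes $\max\{0,1-a\}$.

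**Part (b).** Put $n_0=\alpha^{-2}+m/\alpha$. If $\eta\le1/\log m$, then $m^{1-\eta}\ge m/e$, and (3) gives the lower bound. Otherwise $\eta>1/\log m\ge m/(n\alpha)$, and (3) supplies the other term.

For the upper bound, take $k=\lceil4n_0\rceil$. If $k>n$, release $\bar X$, whose coefficient is at most $1\le4n_0/n$. Otherwise release the mean of a random $k$-subsample plus noise $W$ with density proportional to $\exp(-k\|w\|/(2\sqrt m))$, a norm-based mechanism as in [9].

Replacing one record moves the subsample mean by at most $2\sqrt m/k$, so this is $1$-differentially private on the subsample. The norm $\|W\|$ is Gamma with shape $m$ and scale $2\sqrt m/k$. Each coordinate therefore has mean squared error at most
$$\frac1k+\frac{4m(m+1)}{k^2}\le\alpha^2.$$
Proposition 3 gives $\eta^*\le(ek+1)/(n+1)\le11n_0/n$.

**Part (c).** Put $z=(m\log m)/n$ and $\beta=\log(1+z)/\log m$. With $y=\eta\log m$, (3) gives $ye^y\ge z/5000$. Since $e^{2y}\ge1+ye^y$,
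$$2y\ge\log(1+z/5000)\ge\frac{\log(1+z)}{5000}.$$
Thus $\eta\ge\beta/10^4$.

For the upper bound, set $\gamma=10^4\beta/\alpha^2$. If $\gamma\ge1$, release $\bar X$. Otherwise use (5) with $b=16$, which has coefficient at most $3\gamma$. It remains to check accuracy.

Since $\beta\le1/2$, we have $z\le\sqrt m$, and so $n\ge\sqrt m/2$. As $\gamma\ge2\beta$,
$$\Big(\frac{16}n+\frac1m\Big)^\gamma\le33\,m^{-\gamma/2}\le\frac{33}{1+z}.$$
Concavity of the logarithm gives $\log(1+z)\ge n^{-1}\log(1+m\log m)\ge n^{-1}\log m$, so $\beta\ge1/n$. Using $z/(1+z)\le\log(1+z)$, the error in (6) is at most $17\beta+8448\beta/\gamma\le\alpha^2$. ∎
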